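# Worst-Case Noise Amplification for Sequences with $s$-Sparse Increments: A Staircase of Odd Integers when $s\ge\sqrt p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of vectors $x_k\in\mathbb R^p$ with $s$-sparse increments from $n$ linear measurements per frame. The measurement matrices have columns of norm at most one, and the noise is arbitrary, with norm at most $\epsilon$ in each frame. For a single sparse vector, $O(s\log(p/s))$ measurements give error $O(\epsilon)$. We show that sequences need polynomially more: as $p/s\to\infty$, error $O(\epsilon)$ at every frame is attainable if and only if $n\ge s(p/s)^c$ for some fixed $c>0$.

For $s\ge\sqrt p$ we find the exact constant. If $\nu=\log(p/s)/\log(n/s)$ tends to a non-integer $\nu_0$, the best worst-case error at a prescribed frame $t\ge p/s$, over all matrices and decoders, is $(2\lceil\nu_0\rceil-1+o(1))\epsilon$. A periodic design with a causal polynomial-time decoder attains this value on all but a vanishing fraction of an infinite sequence of frames. On the remaining frames it loses at most a further $2\epsilon$. For $s\ge p^\alpha$ with fixed $\alpha>0$, and $n\ge s\log^{17}(ep/s)$, the optimal error has order $\nu\epsilon$.

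## 1 Introduction

Compressive sensing (CS) tolerates noise. Candès, Romberg and Tao [1] proved that, under a restricted isometry property (RIP), every $s$-sparse vector can be recovered to within $C\epsilon$ from measurements perturbed by any vector of norm $\epsilon$. The constant $C$ is absolute, and $O(s\log(p/s))$ measurements suffice.

Ba, Babadi, Purdon and Brown [2] sought the same theory for sequences in which only the increments $x_k-x_{k-1}$ are sparse, so that the frames may become dense. They proved exact recovery without noise. With bounded noise they obtained a conditional bound, in which earlier errors appear on the right-hand side, and they suggested that errors do not accumulate indefinitely. This left open whether an unconditional bound $\|\hat x_t-x_t\|_2\le C\epsilon$ can hold for all $t$, and with which $C$.

Later guarantees use additional structure. Kazemipour et al. [3] assume that $x_k-\theta x_{k-1}$ is compressible with $|\theta|<1$. Their bound on the average error over $K$ frames contains the factor $(1-\theta^K)/(1-\theta)$, which tends to $K$ as $\theta\to1$. The time-invariant bounds of Zhan and Vaswani [4] and of Charles, Balavoine and Rozell [5] require sparse frames, and an RIP of order at least the sparsity of a whole frame. See [6] for a review. We know of no earlier work that determines the best stability constant in the model of [2].

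We address this problem for matrices with columns of norm at most one. Let $\nu=\log(p/s)/\log(n/s)$, and let $p/s\to\infty$.

* For every $s$, the best constant valid at all frames stays bounded if and only if $\nu$ does. No choice of matrices and decoder extends the guarantee of [1] with $s\,\mathrm{polylog}(p/s)$ measurements per frame.
* For $s\ge\sqrt p$ and $\nu$ tending to a non-integer $\nu_0$, the best constant at a prescribed frame $t\ge p/s$ tends to the odd integer $2\lceil\nu_0\rceil-1$. The best constant valid at all frames simultaneously is larger by at most $2+o(1)$.
* For $s\ge p^\alpha$ with fixed $\alpha>0$, and $n\ge s\log^{17}(ep/s)$, both constants have order $\nu$.

The lower bounds apply to decoders that see all past and future data. The upper bounds use a causal polynomial-time decoder.

Our lower bounds divide time into geometrically growing epochs. This device comes from the chronogram method of Fredman and Saks [7] for the partial-sums problem, where a similar ratio of logarithms appears. Our decoder's tree of averages is an analogue of the multiway trees used for that problem [8]. We also use Maurey's sampling method [9], and iterative hard thresholding [10] with an enlarged support, as in [11]. The exact constant comes from two further ingredients: a reflection that lets the signal gain $2\epsilon$ per epoch unseen, and frames that pass an estimate between two time scales at a cost of $2\epsilon$.

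Section 2 defines the stability constants. Section 3 proves the lower and upper bounds, Section 4 combines them, and Section 5 describes what remains open.

## 2 Problem Formulation and Notation

Throughout, $1\le s<n\le p$ and $\ell=\log(ep/s)$. The Euclidean norm is $\|\cdot\|$, and $c,C$ denote positive absolute constants. A sequence $(x_k)_{k\ge0}$ in $\mathbb R^p$ is *admissible* if $x_0=0$ and $\|x_k-x_{k-1}\|_0\le s$ for all $k\ge1$. For a known $\epsilon>0$, we observe

$$y_k=A_kx_k+e_k,\qquad \|e_k\|\le\epsilon,\qquad k=1,2,\ldots \tag{1}$$

A *design* is a sequence of matrices $A_k\in\mathbb R^{n\times p}$ whose columns have norm at most one. This fixes the scale of the noise. The RIP matrices of [2] form a design after division by a factor of at most $\sqrt2$.

A *decoder* is any map from $(y_k)_{k\ge1}$ to estimates $(\hat x_k)_{k\ge1}$. It is *causal* if $\hat x_t$ depends only on $y_1,\ldots,y_t$. Define

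$$\Gamma_t=\inf\ \sup_{x,e}\frac{\|\hat x_t-x_t\|}{\epsilon},\qquad \Gamma_\infty=\inf\ \sup_{t\ge1}\ \sup_{x,e}\frac{\|\hat x_t-x_t\|}{\epsilon}.$$

The infima run over designs and decoders. The inner suprema run over admissible sequences and noise obeying (1). Neither constant depends on $\epsilon$, and $\Gamma_t\le\Gamma_\infty$.

For an integer $M\ge2$ and $\eta\in(0,1)$, put

$$\Lambda=\Lambda(M,\eta)=C_0(M/\eta)^{15}\,\ell,$$

where $C_0$ is a sufficiently large absolute constant. We use the standard Bernstein, bounded-differences and Gaussian concentration inequalities [12].

## 3 Theoretical Results

We begin with lower bounds that hold for every design. We then construct a design and decoder that match the first of them when $s\ge\sqrt p$.

### 3.1 Limits for every design

The first lemma is the usual two-point argument of optimal recovery.

**Lemma 1** (Indistinguishable Sequences). *Fix a design. If an admissible $h$ satisfies $\|A_kh_k\|\le b$ for all $k$, then every decoder has worst-case error at least $\epsilon\|h_t\|/b$ at frame $t$.*

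*Proof.* Both sequences $x=\pm\epsilon h/b$ give $y\equiv0$ with the noise $e_k=-A_kx_k$. At frame $t$, one of them is at distance at least $\epsilon\|h_t\|/b$ from the decoder's output. $\square$

A coordinate vector present only at frame $t$ shows that $\Gamma_t\ge1$.

The lemma also rules out bounded error when $A_k=A_2$ for all $k\ge2$, which is the design used for exact recovery in [2]. Take $v\in\ker A_2$ with $\|v\|_1=1$, and add it to $h$ repeatedly, $s$ coordinates per frame. Then $\|A_kh_k\|\le1$ throughout, while $\|h_t\|$ grows linearly.

For general designs we need a sparse vector on which many matrices all act no more strongly than they do on average.

**Lemma 2** (A Sparse Test Vector). *Let $F_1,\ldots,F_q$ be matrices with $p$ columns and $\|F_i\|_F^2\le p$. Let $0<\zeta\le1/10$, and let $d$ be an integer with $5\zeta^{-3}q\log(4q)\le d\le p/2$. Then some $d$-sparse unit vector $f$ satisfies $\|F_if\|\le1+5\zeta$ for all $i$.*

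*Proof.* Let $w_{il}$ be the squared norm of column $l$ of $F_i$. Discard the indices $l$ with $\sum_iw_{il}>q/\zeta$. There are at most $\zeta p$ of them. For each $i$, the remaining $w_{il}$ lie in $[0,q/\zeta]$ and have mean at most $1+2\zeta$.

Draw a uniformly random set $U$ of $d$ remaining indices. Bernstein's inequality, which also holds for sampling without replacement [13], gives

$$\mathbb P\Big(\sum_{l\in U}w_{il}>(1+3\zeta)d\Big)\le e^{-\zeta^3d/(5q)}\le\frac1{4q}.$$

Fix $U$ for which none of these $q$ events occurs.

Let $V\subset\mathbb R^U$ be the subspace orthogonal to the top $\lfloor\zeta d/q\rfloor$ right singular vectors of every restriction $F_i|_U$. Then $\dim V\ge(1-\zeta)d$, and each $F_i$ has squared operator norm at most $2q/\zeta$ on $V$. For a standard Gaussian vector $g$ in $V$, concentration gives

$$\mathbb P\big(\|F_ig\|>\sqrt{(1+3\zeta)d}+\zeta\sqrt d\big)\le e^{-\zeta^3d/(4q)}\le\frac1{4q}.$$

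Chebyshev's inequality gives $\mathbb P(\|g\|^2<(1-2\zeta)d)\le2/(\zeta^2d)\le1/4$. Choose $g$ outside all these events and set $f=g/\|g\|$. Then $\|F_if\|\le(\sqrt{1+3\zeta}+\zeta)/\sqrt{1-2\zeta}\le1+5\zeta$. $\square$

Given a frame $t$ and an integer $\rho\ge2$, let *epoch* $j\ge1$ consist of the frames $k$ with $\rho^{j-1}\le|k-t|<\rho^j$. Define the ramp

$$\theta_j(k)=\min\Big\{1,\ \max\Big\{0,\ \frac{\rho^j-|k-t|}{\rho^j-\rho^{j-1}}\Big\}\Big\}.$$

On epoch $j$ we have $\theta_i=0$ for $i<j$ and $\theta_i=1$ for $i>j$. At most one ramp changes between consecutive frames.

**Theorem 3** (Odd-Integer Lower Bound). *Let $M\ge2$, $\eta\in(0,1)$ and $N=\min\{s,p/s\}$. If*

$$n\le s\,N^{1/(M-1)}/\Lambda^2,$$

*then $\Gamma_t\ge2M-1-\eta$ for every $t\ge p/s$.*

*Proof.* Fix a design and set

$$\rho=\lfloor N^{1/(M-1)}/\Lambda\rfloor,\qquad L=\rho^{M-1},\qquad d=\lfloor s/2\rfloor,\qquad \zeta=\frac{\eta}{14M}.$$

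The hypothesis implies

$$\rho\ge\frac{\Lambda n}{2s}\ge2,\qquad L\le\frac N\Lambda,\qquad d\ge\frac s3,\qquad \log(20L)\le\ell. \tag{2}$$

For $1\le j<M$, let $P_j$ be the orthogonal projection onto the span of the rows of all $A_k$ with $|k-t|<\rho^{j-1}$. Its rank is at most $2n\rho^{j-1}$, and

$$A_k(\mathrm{Id}-P_j)=0\quad\text{for }|k-t|<\rho^{j-1}. \tag{3}$$

**Choice of direction.** Consider the matrices

* $A_k$, for $|k-t|<L$;
* $A_k(\mathrm{Id}-2P_j)$, for $1\le j<M$ and $k$ in epoch $j$;
* $\sqrt{p/(2n\rho^{j-1})}\,P_j$, for $1\le j<M$.

There are at most $5L$ of them. Since $\mathrm{Id}-2P_j$ is orthogonal, each has squared Frobenius norm at most $p$. By (2), Lemma 2 applies. We obtain a $d$-sparse unit vector $f$ such that, for the same indices and with $g_j=P_jf$,

$$\|A_kf\|\le1+5\zeta,\qquad \|A_k(\mathrm{Id}-2P_j)f\|\le1+5\zeta,\qquad \|g_j\|^2\le\frac{5n\rho^{j-1}}p. \tag{4}$$

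In particular, $\|g_j\|_1^2\le5n\rho^{j-1}$. Since $\rho^j\le p/s$, we also have $\|g_j\|^2\le5n/(s\rho)\le(\zeta/M)^2$.

**An ideal sequence.** For $|k-t|<L$, put

$$\bar h_k=-f+2\cdot\mathbf 1_{\{k=t\}}f+2\sum_{j=1}^{M-1}\theta_j(k)(f-g_j). \tag{5}$$

Let $k$ lie in epoch $j$. The summands with index below $j$ vanish, and $A_k$ annihilates those with index above $j$ by (3). Hence

$$A_k\bar h_k=-(1-\theta_j(k))\,A_kf+\theta_j(k)\,A_k(\mathrm{Id}-2P_j)f.$$

Also $A_t\bar h_t=A_tf$. By (4) and convexity, $\|A_k\bar h_k\|\le1+5\zeta$ whenever $|k-t|<L$.

**Making the increments sparse.** Fix $j$, and let $D=d(\rho^j-\rho^{j-1})\ge s\rho^j/6$. Draw independent vectors $Y_1,\ldots,Y_D$ as follows. With probability $|g_{j,l}|/\|g_j\|_1$, take $\|g_j\|_1\operatorname{sgn}(g_{j,l})$ times the $l$-th coordinate vector. If $g_j=0$, take zero. Set

$$\tilde g_j(k)=D^{-1}\sum_{i\le\theta_j(k)D}Y_i,\qquad b=\frac{\|g_j\|_1}{\sqrt D}.$$

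Then $b^2\le30n/(s\rho)\le60/\Lambda$.

Let $F$ have columns of norm at most one. The variable $\|F(\tilde g_j(k)-\theta_j(k)g_j)\|$ has second moment at most $b^2$. Replacing one $Y_i$ changes it by at most $2\|g_j\|_1/D$. It therefore exceeds $(1+\sqrt{2\ell})b$ with probability at most $e^{-\ell}\le1/(20L)$. Moreover, $(1+\sqrt{2\ell})b\le\zeta/M$. A union bound over $2L$ events lets us fix the samples so that

$$\|A_k(\tilde g_j(k)-\theta_j(k)g_j)\|\le\frac\zeta M\quad(|k-t|<L),\qquad \|\tilde g_j(t)-g_j\|\le\frac\zeta M. \tag{6}$$

Do this for every $j$. Define $h_k$ by replacing $\theta_j(k)g_j$ with $\tilde g_j(k)$ in (5), and set $h_k=0$ for $|k-t|\ge L$. Each increment is a multiple of $f$ plus at most $d$ sampled coordinates, so it is $s$-sparse. Since $t>L$, the sequence is admissible. By (6),

$$\|A_kh_k\|\le1+7\zeta\quad\text{for all }k,\qquad \|h_t\|=\Big\|(2M-1)f-2\sum_j\tilde g_j(t)\Big\|\ge2M-1-4\zeta.$$

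Lemma 1 gives $\Gamma_t\ge(2M-1-4\zeta)/(1+7\zeta)\ge2M-1-\eta$. $\square$

Theorem 3 needs $s$ to be large, because one sparse direction must serve for all epochs. Using a different direction in each epoch gives a weaker bound for every $s$.

**Theorem 4** (Lower Bound for Every Sparsity). *For every $t\ge p/s$,*

$$\Gamma_t\ge\frac1{12}\Big\lfloor\frac{\log(p/s)}{\log(6n/s)}\Big\rfloor^{1/2}.$$

*Proof.* Fix a design. Let $\rho=\lceil5n/s\rceil\le6n/s$, and let $J$ be the integer part in the statement. Since $s\rho^J\le p$, there are disjoint coordinate sets $U_1,\ldots,U_J$ of sizes $u_j=s(\rho^j-\rho^{j-1})$.

Let $V_j\subset\mathbb R^{U_j}$ consist of the vectors annihilated by all $A_k$ with $|k-t|<\rho^{j-1}$. Its codimension is at most $2n\rho^{j-1}\le u_j/2$. For $g\in V_j$, let $g(k)$ retain only the first $\theta_j(k)u_j$ coordinates of $U_j$.

Take $g$ standard Gaussian in $V_j$. Then $\mathbb E\|A_kg(k)\|^2\le u_j$, so the symmetric convex event $\{\|A_kg(k)\|\le4\sqrt{u_j}\}$ has probability at least $15/16$. The Gaussian correlation inequality [14] states that a centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Epoch $j$ has at most $2u_j$ frames, so these events hold throughout the epoch with probability at least $(15/16)^{2u_j}>0.87^{u_j}$.

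On the other hand, the chi-square lower tail bound gives

$$\mathbb P(\|g\|^2\le u_j/8)\le(e^{3/4}/4)^{u_j/4}<0.86^{u_j}.$$

After rescaling, we obtain $g_j\in V_j$ with $\|g_j\|\ge1/12$ and $\|A_kg_j(k)\|\le1$ throughout epoch $j$.

The sequence $h_k=\sum_jg_j(k)$ is admissible. On epoch $j\le J$ we have $A_kh_k=A_kg_j(k)$, and elsewhere $A_kh_k=0$. The supports are disjoint, so $\|h_t\|\ge\sqrt J/12$. Apply Lemma 1. $\square$

Both theorems also hold when $A_k$ is chosen as a function of the earlier observations. It suffices to apply the proofs to the matrices chosen on the data $y\equiv0$.

### 3.2 A design that attains the limit

**Theorem 5** (Unconditionally Stable Recovery). *Let $2\le M\le\log_2(p/s)$ and $\eta\in(0,1)$. If*

$$n\ge\Lambda\,s\,(p/s)^{1/M},$$

*there are a periodic design and a causal decoder such that, for all admissible sequences and all noise obeying (1),*

$$\|\hat x_t-x_t\|\le(2M+1+\eta)\epsilon\quad\text{for every }t\ge1,$$

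$$\|\hat x_t-x_t\|\le(2M-1+\eta)\epsilon\quad\text{for every }t\in\mathcal T.$$

*Here $\mathcal T$ is a fixed periodic set of density at least $1-\eta$, which can be made to contain any prescribed frame. The number of arithmetic operations at frame $t$ is polynomial in $p$ and $\log(2+\max_{k\le t}\|x_k\|/\epsilon)$.*

We describe the design, prove three lemmas, and then prove the theorem.

**Parameters.** Set

$$R=\lceil(p/s)^{1/M}\rceil,\quad T=\lceil2M/\eta\rceil,\quad m=\lfloor n/M\rfloor,$$

$$\kappa=\frac{\sqrt\eta}{3M},\quad a=\sqrt{\frac{1-M\kappa^2}2},\quad \delta=\frac{\kappa\eta}{200M^2}.$$

The hypothesis ensures that $m\ge C_1\delta^{-4}MsTR\,\ell$, where $C_1$ can be made as large as needed by increasing $C_0$. For $0\le j<M$, put

$$r_j=2sTR^{j+1},\qquad S_j=\min\{p,\lceil4r_j/\delta^2\rceil\}.$$

Let $\mathcal K_j$ be the convex hull of the $S_j$-sparse vectors of norm at most one. Let $\|v\|_{(j)}=\max_{f\in\mathcal K_j}\langle f,v\rangle$, which is the Euclidean norm of the $S_j$ largest entries of $v$.

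**The design.** For each *level* $0\le j<M$, draw $R^j$ matrices of size $m\times p$, with all entries independent and uniform on $\pm m^{-1/2}$. Repeat them periodically to obtain $B_{j,u}$ for $u\in\mathbb Z$. Write

$$G_j=R^{-j}\sum_{u=1}^{R^j}B_{j,u}^{\top}B_{j,u}.$$

Divide time into *rounds* of $T$ frames, called slots $1,\ldots,T$. A frame in round $u$ uses the vertical stack of $c_0B_{0,u},\ldots,c_{M-1}B_{M-1,u}$, padded with zero rows. The weights depend only on the slot:

| Frame type | Slot | Weights |
|---|---|---|
| Link $j$, for $1\le j<M$ | $2j$ | $c_{j-1}=c_j=a$, all others $\kappa$ |
| Bridge $j$, for $2\le j<M$ | $2j-1$ | $c_0=1/\sqrt2$, $c_{j-1}=c_j=1/2$, all others $0$ |
| Plain | every other slot | $c_0=1$, all others $0$ |

In each case $\sum_jc_j^2\le1$, so this is a design. Let $\mathcal T$ be the set of plain frames. Its density is at least $1-\eta$.

Write $e_k^{(j)}$ for the noise in block $j$, so that $\sum_j\|e_k^{(j)}\|^2\le\epsilon^2$. For $k\le0$, set $x_k$, $y_k$ and $e_k$ to zero.

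The next lemma extends the net proof of the RIP [15] to vectors that change during the measurement period.

**Lemma 6** (Restricted Isometry Across Scales). *With probability at least $1-e^{-s}$, both of the following hold.*

*(a) $\|(B_{j,u}^\top B_{j,u}-\mathrm{Id})v\|_{(0)}\le\delta$ for all $j,u$ and all $v\in\mathcal K_0$.*

*(b) Let $0\le i\le j<M$, and split any interval $I$ of $R^j$ rounds into consecutive pieces of length $R^i$. If $v_u\in\mathcal K_i$ is constant on each piece, then*

$$\Big\|R^{-j}\sum_{u\in I}(B_{j,u}^\top B_{j,u}-\mathrm{Id})v_u\Big\|_{(j)}\le\delta.$$

*Proof.* For (b), by convexity it suffices to bound

$$\Phi(f,v)=R^{-j}\sum_{u\in I}\langle f,(B_{j,u}^\top B_{j,u}-\mathrm{Id})v_u\rangle$$

when $f$ is $S_j$-sparse, each $v_u$ is $S_i$-sparse, and all have norm at most one. For fixed $(f,v)$, this is an average of $mR^j$ independent centered variables with bounded subexponential norm. Bernstein's inequality gives

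$$\mathbb P(|\Phi|>\delta/2)\le2e^{-c\delta^2mR^j}.$$

For each choice of supports, take a $1/4$-net of each unit ball, with at most $9^S$ points in dimension $S$. By bilinearity, the supremum of $|\Phi|$ is at most twice its maximum on the product of the nets. Counting supports, net points and the $R^j$ positions of $I$ modulo the period, the logarithm of the number of cases is at most

$$S_j\log\frac{9ep}{S_j}+R^{j-i}S_i\log\frac{9ep}{S_i}+j\log R\le C\delta^{-2}sTR^{j+1}\ell.$$

The lower bound on $m$ makes the union bound over these cases, and over $i,j$, at most $e^{-s}/2$.

For (a), apply the argument for $i=j=0$ to each of the at most $R^M$ matrices. This adds $M\log R$ to the logarithm of the number of cases, and the failure probability is again at most $e^{-s}/2$. $\square$

Fix matrices satisfying Lemma 6. Taking $i=j$ gives

$$\|(G_j-\mathrm{Id})v\|_{(j)}\le\delta\|v\|\quad\text{for all }S_j\text{-sparse }v. \tag{7}$$

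In particular, $\langle f,G_jf\rangle\le1+\delta$ for $S_j$-sparse unit vectors $f$. By Cauchy–Schwarz, for any interval $I$ of $R^j$ rounds and any vectors $w_u\in\mathbb R^m$,

$$\Big\|R^{-j}\sum_{u\in I}B_{j,u}^\top w_u\Big\|_{(j)}\le(1+\delta)\Big(R^{-j}\sum_{u\in I}\|w_u\|^2\Big)^{1/2}. \tag{8}$$

**Lemma 7** (Static Recovery with Constant Near One). *Suppose that $G$ satisfies (7) in place of $G_j$, that $w$ is $r_j$-sparse, and that $z=Gw+\xi$. From $z$ one can compute $\hat w$ such that $\hat w-w$ is $S_j$-sparse and*

$$\|\hat w-w\|\le(1+4\delta)\|\xi\|_{(j)}+\delta\epsilon.$$

*Proof.* If $S_j=p$, let $H$ be the identity map. Otherwise let $H$ keep the $\lceil r_j/\delta^2\rceil+r_j$ entries of largest magnitude. We claim that, for every $v$, the vector $H(w+v)-w$ is $S_j$-sparse and

$$\|H(w+v)-w\|\le(1+\delta)\|v\|_{(j)}.$$

Only the case $S_j<p$ needs proof. Let $U$ be the retained set and $V=\operatorname{supp}(w)\setminus U$. Then $|U\cup V|\le S_j$ and

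$$H(w+v)-w=v_{U\cup V}-(w+v)_V.$$

Let $\tau$ be the smallest retained magnitude. At least $r_j/\delta^2$ retained indices lie outside $\operatorname{supp}(w)$, and $|v_l|\ge\tau$ on them. Thus $\|(w+v)_V\|\le\sqrt{r_j}\,\tau\le\delta\|v\|_{(j)}$, which proves the claim.

Iterate $w^{q+1}=H(w^q+z-Gw^q)$ from $w^0=0$. The claim and (7) give

$$\|w^{q+1}-w\|\le(1+\delta)\big(\delta\|w^q-w\|+\|\xi\|_{(j)}\big).$$

As $\delta\le1/10$, it follows that $\|w^q-w\|\le(1+3\delta)\|\xi\|_{(j)}+2^{-q}\|w\|$. Equation (7) also gives $\|w\|\le2(\|z\|+\|\xi\|_{(j)})$. It suffices to stop at $q=\lceil\log_2(2\delta^{-1}(1+\|z\|/\epsilon))\rceil$. $\square$

Level $j$ needs $R^j$ rounds to use all its matrices, and the signal changes during that time. We estimate these changes from the lower levels and subtract them. The estimation errors are arranged to sum to zero, so they reach level $j$ only after multiplication by $\delta$.

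**Lemma 8** (Measuring an Average of a Changing Signal). *Fix a link slot, and let $X_u$ be the signal in that slot in round $u$. After division by its weight, write block $j$ of the observation as $Y_{j,u}=B_{j,u}X_u+E_{j,u}$. Let $\mu(I)$ be the average of $X_u$ over $u\in I$.*

*For every $j<M$ and every interval $I$ of $R^j$ rounds, one can compute from the data in $I$ a vector $z_j(I)$ with*

$$\|z_j(I)-G_j\mu(I)\|_{(j)}\le(1+\delta)\Big(R^{-j}\sum_{u\in I}\|E_{j,u}\|^2\Big)^{1/2}+\frac{12j\delta\epsilon}{\kappa}. \tag{9}$$

*Proof.* Put $\beta=\epsilon/\kappa$. Every weight in a link frame is at least $\kappa$, so $\|E_{i,u}\|\le\beta$ at all levels. Since $12M\delta\le1/2$, the right side of (9) is at most $2\beta$.

We use induction on $j$. Subdivide $I$ into an $R$-ary tree of intervals. For a node $J$ of length $R^i$, $i<j$, with parent $J^+$, put

$$\Delta(J)=\mu(J)-\mu(J^+).$$

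At most $sTR^{i+1}$ coordinates change during $J^+$, so $\Delta(J)$ is $r_i$-sparse.

Subtract from $z_i(J)$ the average of $z_i$ over the children of $J^+$. By induction, the result is $G_i\Delta(J)+\xi$ with $\|\xi\|_{(i)}\le4\beta$. Lemma 7 gives an estimate of $\Delta(J)$ whose error lies in $6\beta\mathcal K_i$.

Center these estimates by subtracting their average over the children of $J^+$, and call the results $\hat\Delta(J)$. The true differences already have average zero. Hence the errors $v(J)=\Delta(J)-\hat\Delta(J)$ lie in $12\beta\mathcal K_i$ and sum to zero over the children of each node.

Let $J_i(u)$ be the node of length $R^i$ containing $u$. Then $X_u=\mu(I)+\sum_{i<j}\Delta(J_i(u))$. Define

$$z_j(I)=R^{-j}\sum_{u\in I}B_{j,u}^\top\Big(Y_{j,u}-B_{j,u}\sum_{i<j}\hat\Delta(J_i(u))\Big).$$

Because $\sum_{u\in I}v(J_i(u))=0$ for each $i$,

$$z_j(I)-G_j\mu(I)=R^{-j}\sum_{u\in I}B_{j,u}^\top E_{j,u}+\sum_{i<j}R^{-j}\sum_{u\in I}(B_{j,u}^\top B_{j,u}-\mathrm{Id})\,v(J_i(u)).$$

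Bound the first term by (8). By Lemma 6(b), each of the other $j$ terms has $\|\cdot\|_{(j)}$-norm at most $12\beta\delta$. For $j=0$ these terms are absent, which starts the induction. $\square$

*Proof of Theorem 5.* Fix $t$. If $t$ is a link-$j$ frame with $j\ge2$, let $t'=t-1$, which is its bridge. Otherwise let $t'=t$.

**A telescoping sum.** For $1\le j<M$, let $W_j$ be the $R^j$ rounds immediately before the round of $t$. Let $\mu_j$ be the average signal over the link-$j$ frames in $W_j$. Put $\mu_0=x_{t'}$ and $\mu_M=0$, so that

$$x_{t'}=\sum_{j=0}^{M-1}(\mu_j-\mu_{j+1}).$$

The $j$-th summand is $r_j$-sparse. For $j\le M-2$, this is because all frames involved lie within $R^{j+1}+1$ consecutive rounds. For $j=M-1$, it is because $r_{M-1}\ge p$.

**The cost of a link.** Let $\epsilon_j^-$ and $\epsilon_j^+$ be the root mean squares of $\|e_k^{(j-1)}\|$ and $\|e_k^{(j)}\|$ over the link-$j$ frames in $W_j$. The two blocks share one noise budget, so $(\epsilon_j^-)^2+(\epsilon_j^+)^2\le\epsilon^2$. With $\lambda=1/(\sqrt2a)$, this gives

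$$\frac{\epsilon_j^-+\epsilon_j^+}{a}\le2\lambda\epsilon. \tag{10}$$

Apply Lemma 8 to link $j$ in two ways. At level $j$ on $W_j$, it gives a vector $z_j^+$. At level $j-1$ on each of the $R$ subintervals of $W_j$, it gives $R$ vectors, whose average we call $z_j^-$. By (9) and Jensen's inequality,

$$\|z_j^+-G_j\mu_j\|_{(j)}\le(1+\delta)\frac{\epsilon_j^+}a+\frac{12M\delta\epsilon}\kappa,$$

$$\|z_j^--G_{j-1}\mu_j\|_{(j-1)}\le(1+\delta)\frac{\epsilon_j^-}a+\frac{12M\delta\epsilon}\kappa.$$

Set $z_M^-=0$. Let $c_0$ be the level-zero weight at frame $t'$. Apply $B_{0,u}^\top/c_0$ to block zero of $y_{t'}$ to obtain $z_0^+$. By (8),

$$\|z_0^+-G_0\mu_0\|_{(0)}\le(1+\delta)\|e_{t'}^{(0)}\|/c_0.$$

For each $0\le j<M$, use Lemma 7 to estimate $\mu_j-\mu_{j+1}$ from $z_j^+-z_{j+1}^-$. By (10), the sum of the estimates differs from $x_{t'}$ by at most

$$(1+6\delta)\Big(\frac{\|e_{t'}^{(0)}\|}{c_0}+2\lambda(M-1)\epsilon\Big)+\frac{35M^2\delta\epsilon}{\kappa}. \tag{11}$$

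If $t'=t$, this sum is $\hat x_t$. The term $\|e_t^{(0)}\|/c_0$ is at most $\epsilon$ on plain frames, and at most $\sqrt2\lambda\epsilon$ on bridges and on link 1.

**The remaining links.** Suppose that $t$ is a link-$j$ frame in round $u$, with $j\ge2$. Let $Q$ be the stack of $B_{j-1,u}/\sqrt2$ and $B_{j,u}/\sqrt2$. After rescaling, frame $t$ measures $Qx_t$ with error at most $\lambda\epsilon$. Frame $t-1$ measures $Qx_{t-1}$ with error at most $\sqrt2\|e'\|$, where $e'$ consists of blocks $j-1$ and $j$ of $e_{t-1}$.

By Lemma 6(a), $Q^\top Q$ satisfies (7) at level zero, and $\|Q^\top w\|_{(0)}\le(1+\delta)\|w\|$ for all $w$. Lemma 7 therefore estimates $x_t-x_{t-1}$ with error at most

$$(1+6\delta)(\lambda\epsilon+\sqrt2\|e'\|)+\delta\epsilon.$$

Add this estimate to that of $x_{t-1}$. In (11) we now have $c_0=1/\sqrt2$, and $\sqrt2(\|e'\|+\|e_{t-1}^{(0)}\|)\le2\epsilon$.

**Conclusion.** In every case,

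$$\|\hat x_t-x_t\|\le(1+6\delta)\lambda(2M-2+b)\epsilon+\frac{40M^2\delta\epsilon}{\kappa},$$

where $b=1$ on plain frames and $b\le3$ on all others. Now $\lambda\le1+\eta/(9M)$, $40M^2\delta/\kappa=\eta/5$, and $6\delta\lambda(2M+1)\le\eta/100$. The right side is thus at most $(2M-2+b+\eta)\epsilon$.

The proof applies to every time shift of the design, so any prescribed frame can be made plain. Finally, $R^{M-1}\le(p/s)^2$ because $M\le\log_2(p/s)$. Each frame therefore needs polynomially many calls to Lemma 7, and the iteration count in that lemma gives the stated cost. $\square$

The construction has two further properties. First, the decoder reads only the last $T(R^{M-1}+1)$ frames, and its analysis uses only the increments within that window. After this many frames, the guarantee holds for an arbitrary unknown initial vector, with no additional measurements at the start.

Second, Lemma 6(a) shows that every $A_k$ has restricted isometry constant of order $4s$ at most $\delta+2\kappa^2$. The design therefore meets the RIP hypothesis of the noisy recovery theorem in [2].

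## 4 The Stability Staircase

For $s\ge\sqrt p$, we have $N=p/s$ in Theorem 3. Theorems 3 and 5 then show that, for $2\le M\le\log_2(p/s)$ and $t\ge p/s$,

$$\Lambda\,s(p/s)^{1/M}\le n\le\Lambda^{-2}s(p/s)^{1/(M-1)}\quad\Longrightarrow\quad|\Gamma_t-(2M-1)|\le\eta. \tag{12}$$

Table 1 lists the first steps.

*Table 1: Limiting stability constants for $s\ge\sqrt p$. Each range excludes the logarithmic margins in (12).*

| Measurements per frame | $\Gamma_t$ |
|---|---|
| $s^{1/2}p^{1/2}\ll n\ll p$ | 3 |
| $s^{2/3}p^{1/3}\ll n\ll s^{1/2}p^{1/2}$ | 5 |
| $s^{3/4}p^{1/4}\ll n\ll s^{2/3}p^{1/3}$ | 7 |

**Corollary 9** (Optimal Stability Constants). *Let $p/s\to\infty$, $t\ge p/s$ and $\nu=\log(p/s)/\log(n/s)$.*

1. *If $s\ge\sqrt p$ and $\nu$ tends to a finite non-integer $\nu_0$, then $\Gamma_t\to2\lceil\nu_0\rceil-1$ and $\limsup\Gamma_\infty\le2\lceil\nu_0\rceil+1$.*
2. *If $s\ge\sqrt p$, $\nu\to\infty$ and $\log(n/s)/\log\ell\to\infty$, then $\Gamma_t$ and $\Gamma_\infty$ both equal $(2+o(1))\nu$.*
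3. *If $s\ge p^\alpha$ for a fixed $\alpha\in(0,1)$ and $n\ge s\ell^{17}$, then eventually $c\alpha\nu\le\Gamma_t\le\Gamma_\infty\le C\nu$.*
4. *With no restriction on $s$, $\limsup\Gamma_\infty<\infty$ if and only if $\limsup\nu<\infty$.*

*Proof.* For part 1, take $M=\lceil\nu_0\rceil$, so that $1/M<1/\nu_0<1/(M-1)$. For fixed $\eta$ we have $\Lambda=(p/s)^{o(1)}$, so Theorems 3 and 5 eventually apply. Then let $\eta\to0$.

For parts 2 and 3, take $\eta=1/2$. For all $M\le\log_2(p/s)$ we have $\Lambda\le\Lambda_*:=C\ell^{16}$. Put

$$M_+=\Big\lceil\frac{\log(p/s)}{\log(n/(s\Lambda_*))}\Big\rceil,\qquad M_-=1+\Big\lfloor\frac{\log N}{\log(\Lambda_*^2n/s)}\Big\rfloor.$$

In both cases $n/(s\Lambda_*)\to\infty$, so eventually $M_+\ge2$ and $M_\pm\le\log_2(p/s)$. Theorems 3 and 5 give

$$2M_--\tfrac32\le\Gamma_t\le\Gamma_\infty\le2M_++\tfrac32,$$

where we use $\Gamma_t\ge1$ if $M_-=1$. In part 2, both $M_\pm$ equal $(1+o(1))\nu$. In part 3, both denominators are comparable to $\log(n/s)$, and $\log N\ge\alpha\log(p/s)$.

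For part 4, if $\limsup\nu<\infty$, apply Theorem 5 with a fixed integer $M>\limsup\nu$. If $\nu\to\infty$ along a subsequence, the bound of Theorem 4 diverges along it. $\square$

## 5 Discussion

With suitable time-varying matrices, the conditional stability of [2] can be replaced by a bound that holds at every frame of an infinite sequence. The constant, however, is bounded only when the oversampling ratio $n/s$ is at least a fixed power of $p/s$. For $s\ge\sqrt p$, and away from the transitions in Table 1, the optimal error is asymptotically $\epsilon$ for the current frame plus $2\epsilon$ for each further time scale needed to observe all $p$ coordinates.

Several questions remain open:

* On each step of the staircase we determine $\Gamma_t$ asymptotically, but $\Gamma_\infty$ only to within an additive 2.
* For $s<\sqrt p$ we do not have the exact constant in general. For $s=p^{o(1)}$, our bounds can differ by as much as $\sqrt\nu$ against $\nu$.
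* The factor $\Lambda$ is large and has not been optimized, so the upper bound does not reach $n\asymp s\log(p/s)$.
* Our decoder is not the differential $\ell_1$ program of [2]. We do not know whether that program attains these constants for some design.

The lower bounds concern worst-case noise and the error at a prescribed frame. They do not exclude smaller errors under random noise or after averaging over time.
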